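# The Nested Loaded Dice Roller: Shallow Exact Samplers for Discrete Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much shallower an exact sampler can be when its rejection loops are nested. The samplers are finite binary trees with back-edges, driven by fair coin flips, and the target distribution $p$ has $n$ outcomes and least common denominator $m$. The Fast Loaded Dice Roller has one loop and depth $k=\lceil\log m\rceil$. Its amplified version uses fewer than $H(p)+2$ expected flips at depth $2k$. We prove that:

(i) fewer than $H(p)+2$ expected flips are always attainable with $O(nk)$ nodes at depth $k+O(\log k)$, which is optimal in the worst case up to the logarithmic term;

(ii) for fixed $h$, prime $m$, and probabilities bounded away from zero, the least depth with $h$ levels of loops is $\log k+\log^{(h-1)}k-\log^{(h)}k+O(1)$, where $\log^{(j)}$ is the $j$-fold logarithm; and

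(iii) for fixed $n$, the least depth of any sampler for $p$ is $\max\{\log(1/p_{\min}),\log\log m\}+O(\log^* m)$.

Two levels of loops suffice in (i) when the probabilities are distinct, and equal probabilities are handled by sharing subtrees. With one level, the coin of bias $1/m$ requires depth $2k-O(\log k)$ to meet the same entropy bound, for almost all primes $m$.

## 1 INTRODUCTION

To roll a loaded die with a fair coin, one walks down a binary tree, using one flip per step, until a leaf names the outcome. Knuth and Yao (1976) found the trees that minimize the expected number of flips and showed that this minimum is below $H(p)+2$, where $H$ is the Shannon entropy. When $p$ has denominator $m$, their trees can be made finite using back-edges, but the depth can reach $m-1$ (Saad et al., 2020b).

The Fast Loaded Dice Roller (FLDR) of Saad et al. (2020a) reduces the depth to $k=\lceil\log m\rceil$ with a single rejection loop, and uses fewer than $H(p)+6$ flips. The Amplified Loaded Dice Roller (ALDR) of Draper and Saad (2025a) recovers the bound $H(p)+2$ at depth $2k$, which they show is necessary within that family. Both samplers answer every rejection by restarting at the root. This paper asks what is gained if a rejection may restart only part of the computation, so that one loop runs inside another.

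The gain from a second level of loops can be exponential. A single loop needs depth $\log m$ to produce a prime denominator $m$. With two levels, many shallow inner loops run side by side, each producing one small prime denominator. Their average has a very large denominator, which the outer loop converts to $m$. Applying this idea recursively gives the Nested Loaded Dice Roller (NLDR). For prime $m$ and probabilities bounded away from zero, it attains the following depths, each of which we prove optimal up to an additive constant.

| Levels of loops | Least depth |
|---|---|
| 1 | $k$ |
| 2 | $2\log k-\log\log k$ |
| 3 | $\log k+\log\log k-\log\log\log k$ |
| any fixed $h$ | $\log k+\log^{(h-1)}k-\log^{(h)}k$ |

Nesting also makes low entropy consumption cheaper in depth. We truncate the probabilities and correct the truncation error exactly with a shallow nested sampler. This asymptotically halves the depth at which ALDR guarantees fewer than $H(p)+2$ flips. To our knowledge, the effect of nesting on the depth of exact samplers has not been studied before.

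Section 2 sets out the model and earlier work. Section 3 states the lower bounds. Section 4 presents NLDR and analyzes its depth, and Section 5 adds the entropy guarantees. Section 6 compares the resulting samplers with existing ones.

## 2 PRELIMINARIES

**Problem formulation.** The input is a list of $n\ge2$ positive integer weights $a_1,\dots,a_n$ with sum $m$. Using independent fair bits, a sampler must return $i$ with probability exactly $p_i=a_i/m$. Write $p_{\min}=\min_i p_i$ and $k=\lceil\log m\rceil$. The lower bounds assume that the weights have no common factor. The constructions do not need this assumption.

Logarithms are binary, $\log^{(0)}x=x$, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$. Asymptotic statements are for large $m$. Implied constants depend only on parameters described as fixed.

**Discrete distribution generating trees.** We work directly with the finite encodings of Saad et al. (2020a, Section 2). A *DDG tree* $T$ is a finite full binary tree in which each leaf carries either an outcome or a *back-edge* to an internal node at a smaller level. Moving to a child uses one flip, and following a back-edge uses none. The walk from the root must halt with probability one.

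The *depth* of $T$ is the largest level of a leaf, with the root at level 0. If $L_T$ is the number of flips used, the *gap* of $T$ is $\mathbb E[L_T]-H(p)$. A node at level $j$ has *mass* $2^{-j}$. By Kraft's theorem, any finite list of powers of two with sum one is the list of leaf masses of a full binary tree.

**Definition 2.1 (Nesting).** A DDG tree is *nested* if every back-edge points to an ancestor of its leaf. The target of such an edge is a *head*. The tree is *$h$-nested* if, in addition, each root-to-leaf path contains at most $h$ heads.

A 1-nested tree may contain many loops, provided none lies inside another. Nesting is an analogue of the star height of regular expressions (Eggan, 1963).

**Theorem 2.2 (Saad et al., 2020a).** *For every input, the FLDR tree is 1-nested and has depth at most $k$, at most $2(n+1)k$ nodes, and gap less than 6.*

**Example 2.3.** Write an internal node as the pair of its children, and a back-edge to $v$ as ${\uparrow}v$. Consider the 2-nested tree with root $\rho=(v,w)$, where

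$$v=(1,({\uparrow}\rho,(1,{\uparrow}v))),\qquad w=(2,({\uparrow}w,({\uparrow}\rho,{\uparrow}w))).$$

The loop at $v$ returns 1 with probability $5/7$, and the loop at $w$ returns 2 with probability $4/5$. Otherwise they restart at $\rho$. The output distribution is therefore $(25/53,28/53)$. This tree has depth 4, compared with 6 for FLDR and 52 for the Knuth–Yao tree.

**Related work.** Zhou et al. (2012) study the number of nodes in fair-coin networks with feedback, and prove the denominator bound used in Prop. 3.1. Another line of work amortizes entropy over many samples (Draper and Saad, 2025b, 2026; Shao and Wang, 2025), whereas we consider a single sample. Two ingredients of NLDR are familiar from other settings. Chinese remaindering is a standard way to reduce circuit depth (Beame et al., 1986), and rounding weights to powers of two before an acceptance test is standard in dynamic sampling (Matias et al., 2003).

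## 3 COMPLEXITY OF NESTED REJECTION

This section states three lower bounds, which are proved in Appendix A. The first applies to arbitrary back-edges.

**Proposition 3.1.** *Every DDG tree for $p$ has depth at least $\max\{\log(1/p_{\min}),\log\log m\}$.*

Bounded nesting forces greater depth. Define

$$\Lambda_1(b)=b,\qquad \Lambda_h(b)=\log\frac{b}{\log b}+\Lambda_{h-1}(\log b),$$

so that $\Lambda_h(b)=\log b+\log^{(h-1)}b-\log^{(h)}b$.

**Theorem 3.2.** *Fix $h\ge1$. If $m$ is divisible by a sufficiently large odd prime power $q$, then every $h$-nested tree for $p$ has depth at least $\Lambda_h(\log q)-4(h-1)$.*

Draper and Saad (2025a, Theorem 7) show that ALDR needs depth $2k$ to guarantee a gap below 2. The next result shows that the factor two persists for all unnested loops, wherever they are placed and whatever proposals they use.

**Theorem 3.3.** *For all but an $O(1/k)$ fraction of the primes $m\in(2^{k-1},2^k)$, every 1-nested tree for $(1/m,1-1/m)$ with gap less than 2 has depth at least $2k-4\log k-O(1)$.*

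## 4 NESTED LOADED DICE ROLLER

The construction expresses a coin with a large denominator as a uniform mixture of coins with small denominators.

**Lemma 4.1.** *Let $q_1,\dots,q_t$ be pairwise coprime positive integers with product $Q$, and let $x$ be a multiple of $1/Q$. Then $x=(y_1+\dots+y_t)/t$, where each $y_j$ is a multiple of $1/(16q_j)$ and $|y_j-x|<1/16$.*

*Proof.* The integers $Q/q_j$ have no common factor, so $tx=\sum_j c_j/q_j$ for some integers $c_j$. Let $S_j$ be the largest element of

$$c_1/q_1+\dots+c_j/q_j+\tfrac1{16}\mathbb Z$$

that does not exceed $jx$. Then $S_0=0$, $S_t=tx$, and $0\le jx-S_j<1/16$. Take $y_j=S_j-S_{j-1}$. ∎

> **Algorithm 1: Nested Loaded Dice Roller**
>
> *Input:* weights $a_1,\dots,a_n$, a nesting bound $h$, and any integer $k\ge2$ with $m\le2^k$.
>
> 1. If $h=1$, return the FLDR tree.
> 2. Let $t$ be the least power of two for which the first $t$ primes $q_1,\dots,q_t$ have product $Q\ge2^{k+4}$. Choose a multiple $\lambda$ of $2^k/Q$ in $[5/8,11/16]$.
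> 3. Let $A_i$ be the least power of two with $A_i\ge a_i$. Apply Lemma 4.1 to $x_i=\lambda a_i/A_i$ to obtain $y_{i1},\dots,y_{it}$.
> 4. Put $K=\lceil\log\sum_iA_i\rceil$. Build a top tree with one leaf of mass $A_i/2^K$ for each $i$. Fill the remaining mass with back-edges to the root, one for each 1 in its binary expansion.
> 5. Replace leaf $i$ by a complete tree with $t$ leaves. At the $j$th of these, attach a tree for a coin with success probability $y_{ij}$, built recursively with parameters $h-1$ and $k'=\lceil\log(16q_t)\rceil$. Success returns $i$, and failure is a back-edge to the root.

The choice in Step 2 is possible because $2^k/Q\le1/16$. In Step 3, $x_i$ is a multiple of $1/Q$ because $A_i$ divides $2^k$. Since $x_i\in(5/16,11/16]$, every $y_{ij}$ lies in $(1/4,3/4)$.

**Theorem 4.2.** *Alg. 1 produces an $h$-nested tree with output distribution $p$.*

*(a) For fixed $h$, its depth is at most $\log(1/p_{\min})+\Lambda_h(k)+O(1)$.*

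*(b) For a suitable $h=O(\log^*k)$, its depth is at most $\log(1/p_{\min})+\log k+O(\log^*k)$.*

*(c) For $h=2$, it has $O(nk)$ nodes and uses $O(k)$ flips in expectation.*

*Proof.* The case $h=1$ follows from Thm. 2.2, so let $h\ge2$. The root is the only head outside the recursive coins, so the tree is $h$-nested. A trial starting at the root returns $i$ with probability

$$\frac{A_i}{2^K}\cdot\frac1t\sum_j y_{ij}=\frac{\lambda a_i}{2^K},$$

and an unsuccessful trial restarts. Hence the output distribution is $p$.

We have $2^K<2\sum_iA_i<4m$. Every leaf of the top tree has mass at least $\min_iA_i/2^K$, so the top tree has depth less than $\log(1/p_{\min})+2$.

The minimality of $t$ gives $(t/2)!<2^{k+4}$, so $t\log t=O(k)$ and $t=O(k/\log k)$. Chebyshev's bound $q_t=O(t\log t)$ then gives $k'\le\log k+O(1)$.

Let $\delta_h(k)$ be the largest value of $\mathrm{depth}-\log(1/p_{\min})$ over inputs with parameters $h$ and $k$. Both sides of each recursive coin have probability greater than $1/4$. Thus $\delta_1(k)\le k$ and

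$$\delta_h(k)\le\log\frac{k}{\log k}+\delta_{h-1}(k')+O(1),\tag{1}$$

with an absolute constant. For large arguments, $\Lambda_{h-1}$ is increasing and has bounded derivative, so (a) follows by induction on $h$.

Eq. (1) also gives

$$\delta_h(k)-\log k\le\delta_{h-1}(k')-\log k'+O(1).$$

After $O(\log^*k)$ iterations of $k\mapsto k'$, the parameter is bounded and we may use FLDR. This proves (b).

For (c), the top tree has $O(n+k)$ nodes, and each of the $nt$ coins has $O(\log k)$ nodes. A trial succeeds with probability $\lambda m/2^K>5/32$. By Thm. 2.2, it uses at most $(k+2)+\log t+7$ flips in expectation. ∎

Thms. 3.2 and 4.2 together determine the least depth at each level of nesting.

**Corollary 4.3.** *Fix $h\ge1$ and $\eta>0$. If $m$ is prime and $p_{\min}\ge\eta$, then the least depth of an $h$-nested tree for $p$ is $\Lambda_h(k)+O(1)$.*

Since $\Lambda_h(k)-\Lambda_{h+1}(k)\to\infty$, each additional level saves an unbounded amount of depth.

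Thm. 4.2 pays for small probabilities and large denominators along the same path. One more loop lets us place these two costs on different branches.

**Theorem 4.4.** *Every $p$ has a nested tree of depth at most*

$$\max\{\log(1/p_{\min})+5,\ \log n+\log\log m+O(\log^*m)\}.$$

*For fixed $n$ and weights with no common factor, the least depth of any DDG tree for $p$ is therefore $\max\{\log(1/p_{\min}),\log\log m\}+O(\log^*m)$.*

*Proof.* Let $A_i$ be as in Alg. 1, and let $W_i$ be the least power of two with $W_i\ge\max\{a_i,m/n\}$. Build the top tree of Step 4 using $W_i$ in place of $A_i$. Since $\sum_iW_i<4m$, we have $2^K<8m$. The leaf $v_i$ for outcome $i$ thus has level less than $\log n+3$.

Give $v_i$ four grandchildren. At each of the first three, attach a coin with success probability

$$x_i=\frac43-\frac{A_i}{2a_i}\in\left(\frac13,\frac56\right].$$

Success leads back to $v_i$, and failure leads back to the root. From the fourth grandchild, run a path of $\log(W_i/A_i)$ edges to outcome $i$, with every side leaf leading back to the root.

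Starting at $v_i$, the walk reaches the fourth grandchild before the root with probability

$$\frac{1/4}{1-3x_i/4}=\frac{2a_i}{3A_i}.$$

A trial therefore returns $i$ with probability

$$\frac{W_i}{2^K}\cdot\frac{2a_i}{3A_i}\cdot\frac{A_i}{W_i}=\frac{2a_i}{3\cdot2^K},$$

so the output distribution is $p$.

Outcome $i$ sits at level $K-\log A_i+2<\log(1/p_i)+5$. The coins have denominators at most $6m$ and probabilities at least $1/6$. Thm. 4.2(b) realizes them at depth $\log\log m+O(\log^*m)$. The last assertion follows from Prop. 3.1. ∎

## 5 NEAR-OPTIMAL ENTROPY

Alg. 1 wastes flips on rejections and on choosing a prime. We now make this waste negligible by invoking it rarely. Most of the probability is sampled by a loop-free Knuth–Yao tree, and NLDR samples a small remainder spread nearly evenly over the outcomes.

> **Algorithm 2: NLDR with a dyadic prefix**
>
> Put $\ell=\lceil\log n\rceil+1$. Take an integer $D>\ell$ with $2^Dp_{\min}\ge10$, and put $\tau=D-\ell$.
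>
> 1. Choose $e_i\in[1,5)$ such that each $2^Dp_i-e_i$ is an integer and $\sum_ie_i=2^\ell$. Put $z_i=p_i-e_i2^{-D}$.
> 2. Build the tree for $(z_1,\dots,z_n,2^{-\tau})$ that has one leaf for each 1 in the finite binary expansions of these numbers.
> 3. Replace the single leaf of the last entry by the 2-nested tree $R$ from Alg. 1 for the distribution $(e_i/2^\ell)_{i=1}^n$.

For Step 1, start with $e_i$ equal to one plus the fractional part of $2^Dp_i$. Their sum is an integer in $[n,2n)$. As $2n\le2^\ell<4n$, adding at most three units to each reaches the required total. The choice of $D$ ensures that $p_i/2<z_i<p_i$.

Let $u_i$ be the least power of two strictly greater than $z_i$, and define the *slack*

$$\sigma=\sum_i(u_i-z_i)>0.$$

The following estimate refines the per-outcome argument of Knuth and Yao (1976) by keeping track of this slack.

**Lemma 5.1.** *Alg. 2 produces a 2-nested tree for $p$ with $O(n(D+k))$ nodes and depth at most $D+2\log k+O(1)$. For an absolute constant $C$, its gap is at most*

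$$2-\sigma+Cn(D+k)2^{-D}.\tag{2}$$

*Proof.* Outcome $i$ has probability $z_i+2^{-\tau}e_i/2^\ell=p_i$. The distribution sampled by $R$ has common denominator $m2^\ell\le2^{2k+1}$ and probabilities at least $2^{-\ell}$. Thm. 4.2 gives the size and depth bounds, as well as $\mathbb E[L_R]=O(k)$.

For a dyadic $z=\sum_jb_j2^{-j}\in(0,1)$, written with finitely many ones, put $\nu(z)=\sum_jjb_j2^{-j}$. The expected number of flips is

$$\sum_i\nu(z_i)+2^{-\tau}(\tau+\mathbb E[L_R]).$$

Since $2^{-\tau}<4n2^{-D}$, the second term is $O(n(D+k)2^{-D})$.

To bound the first term, let $u=2^{-s}$ be the least power of two greater than $z$, so that $b_{s+1}=1$. Using $\sum_{j>s}j2^{-j}=(s+2)u$, we obtain

$$\begin{aligned}\nu(z)&=(s+2)u-\sum_{j\ge s+2}j(1-b_j)2^{-j}\\&\le(s+2)z=z\log(1/z)+2z-z\log(u/z).\end{aligned}$$

The function $z\log(u/z)$ is concave and agrees with $u-z$ at $z=u/2$ and $z=u$. It is therefore at least $u-z$ between these points. Moreover,

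$$z_i\log\frac1{z_i}\le p_i\log\frac1{p_i}+z_i\log\frac{p_i}{z_i}\le p_i\log\frac1{p_i}+2(p_i-z_i).$$

Hence $\nu(z_i)\le p_i\log(1/p_i)+2p_i-(u_i-z_i)$. Summing over $i$ proves Eq. (2). ∎

**Theorem 5.2.** *For every $p$ and $\varepsilon\in(0,1)$, there is a 2-nested tree for $p$ with gap less than $2+\varepsilon$, with $O(n\log(m/\varepsilon))$ nodes, and with depth at most*

$$\max\{\log(1/p_{\min}),\log(n/\varepsilon)\}+3\log\log(m/\varepsilon)+O(1).$$

*Proof.* Apply Lemma 5.1 with

$$D=\big\lceil\max\{\log(1/p_{\min}),\log(n/\varepsilon)\}+\log\log(m/\varepsilon)\big\rceil+c.$$

The last term of Eq. (2) is $O(c2^{-c}\varepsilon)$, which is below $\varepsilon$ for a large absolute constant $c$. ∎

To bring the gap below 2, we must show that the slack outweighs the last term of Eq. (2).

**Theorem 5.3.** *Every $p$ has a DDG tree with gap less than 2, with $O(nk)$ nodes, and with depth at most $k+4\log k+O(1)$. If the weights are distinct, the tree can be taken to be 2-nested.*

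*Proof.* First suppose that the weights are distinct. Run Alg. 2 with $D=k+\lceil2\log k\rceil+c$, where $c\ge5$ is an integer. The last term of Eq. (2) is then $O\big(c2^{-c}n/(k2^k)\big)$. Taking $c$ to be a large absolute constant, it suffices to prove

$$\sigma\ge\frac{n}{(k+1)2^{k+2}}.\tag{3}$$

Since $2^{-k-1}<z_i<1$, each $u_i$ is one of the $k+1$ numbers $2^{-k},\dots,1/2,1$.

*Case 1: $n\ge2(k+1)$.* We have $0<p_i-z_i<5\cdot2^{-D}<1/(2m)$. If also $u_i-z_i<1/(2m)$, then $|a_i-mu_i|<1/2$, so $u_i$ determines $a_i$. The weights are distinct, so this happens for at most $k+1$ indices. The remaining indices give $\sigma\ge n/(4m)$, which implies Eq. (3).

*Case 2: $n<2(k+1)$.* Here $2^{-\tau}<4n2^{-D}\le2^{-k-1}$. The sum

$$U=\sum_iu_i=1-2^{-\tau}+\sigma$$

is a multiple of $2^{-k}$, so $U\ge1$. If $U>1$, then $\sigma>2^{-k}$ and Eq. (3) holds.

It remains to exclude $U=1$. In that event,

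$$\sum_i|a_i-mu_i|=2m\sum_i\max\{p_i-u_i,0\}<2m\sum_i(p_i-z_i)=2m2^{-\tau}\le1.\tag{4}$$

If every $mu_i$ is an integer, Eq. (4) forces $p_i=u_i$ for all $i$. This is impossible, because two or more distinct powers of two cannot sum to one.

Otherwise, let $s$ be least such that $m2^{-s}$ is not an integer. Then $m2^{-s}$ is half an odd integer, and some $u_i$ is at most $2^{-s}$. A full binary tree with leaf masses $u_i$ therefore has a node at level $s$. The leaves in its subtree form a set $S$ with $\sum_{i\in S}mu_i=m2^{-s}$. Both $S$ and its complement contribute at least $1/2$ to the left side of Eq. (4), a contradiction. This proves the theorem for distinct weights.

*Repeated weights.* Begin with one item for each outcome. Whenever two items have equal weight, merge them into a single item that chooses between them with one flip. This process ends with distinct weights. Each final item $I$, of probability $p_I$, has a loop-free tree $G_I$ in which its outcome $i$ lies at level $\log(p_I/p_i)$. If only one item remains, its tree has gap zero and we are done.

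Otherwise, build the sampler above for the items, and follow output $I$ by $G_I$. The added flips have expectation $\sum_I\sum_{i\in I}p_i\log(p_I/p_i)$. This is exactly the added entropy, so the gap is unchanged.

To encode this sampler, attach each nontrivial $G_I$ at the leaf for the leading binary digit of $z_I$. That leaf has mass greater than $z_I/2>p_I/4\ge2^{-k-2}$. All other leaves labeled $I$ are deeper: those in the prefix represent later digits, and those in $R$ have mass below $5\cdot2^{-D}<2^{-k-2}$. Replace them by back-edges to the root of $G_I$. This adds $O(n)$ nodes in total and places each such outcome $i$ at a level below $\log(1/p_i)+2\le k+2$. ∎

By Prop. 3.1, depth $k$ is necessary whenever some weight equals 1, so Thm. 5.3 is optimal in the worst case up to $O(\log k)$. Combining it with Thm. 3.3 isolates the effect of nesting.

**Corollary 5.4.** *For almost all primes $m$, the least depth at which $(1/m,1-1/m)$ can be sampled with gap less than 2 is $(2+o(1))\log m$ for 1-nested trees and $(1+o(1))\log m$ for 2-nested trees.*

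The upper bound for 1-nested trees is supplied by ALDR (Draper and Saad, 2025a, Theorem 6).

## 6 COMPARISON WITH EXISTING SAMPLERS

The table lists the proved guarantees. Every row after the first has $O(nk)$ nodes.

| Sampler | Gap | Depth at most |
|---|---|---|
| Knuth and Yao (1976) | minimal, $<2$ | $m-1$ |
| FLDR | $<6$ | $k$ |
| ALDR | $<2$ | $2k$ |
| Thm. 5.3 | $<2$ | $k+4\log k+O(1)$ |
| Thm. 5.2, fixed $\varepsilon$ | $<2+\varepsilon$ | $\log(1/p_{\min})+3\log k+O(1)$ |

The constants in Alg. 1 are moderate. Consider a coin with bias in $[1/4,3/4]$ and a 1024-bit prime denominator, for which FLDR has depth 1024. Taking $h=2$ gives $t\le256$ and $q_t\le1619$. The top tree, the choice of prime, and the inner coins then have depths at most 3, 8, and 15, for a total of at most 26.

These comparisons concern depth and expected flips. We do not claim fewer nodes than FLDR or ALDR, and we have not measured running times.

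## 7 CONCLUSION

Nesting rejection loops reduces the contribution of the denominator to the depth of an exact sampler from logarithmic to doubly logarithmic. For prime denominators and probabilities bounded away from zero, NLDR has optimal depth up to an additive constant at every fixed level of nesting. It also yields samplers with gap below 2 at asymptotically the depth of FLDR. We leave open whether the $\log^*m$ term in Thm. 4.4 can be removed, and whether Thm. 5.3 holds for repeated weights when all back-edges must point to ancestors.

## A PROOFS

This appendix proves the lower bounds of Section 3. The weights have no common factor throughout.

**Proof of Proposition 3.1.** Let the tree have depth $d$. Each outcome labels a leaf of mass at least $2^{-d}$, so $p_{\min}\ge2^{-d}$.

The second bound follows Zhou et al. (2012). Let $P$ be the transition matrix on the $N<2^d$ internal nodes. All nodes are reachable and the walk halts almost surely, so $P$ has spectral radius below one. By Cramer's rule, $m$ divides the positive integer

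$$\det(2I-2P)=2^N\exp\Big(-\sum_{j\ge1}\operatorname{tr}(P^j)/j\Big)\le2^N.$$

Thus $\log m\le N<2^d$. ∎

The remaining proofs track denominators through a nested tree. An *exit* of an internal node $v$ is a leaf below $v$ that carries an outcome or points to a proper ancestor of $v$. A walk from $v$ reaches an exit almost surely. Let $q(v)$ be the least common denominator of the distribution of the first exit reached.

**Lemma A.1.** *Suppose that the subtree of $v$ has height $s$, and let $w_1,\dots,w_r$ be the topmost heads strictly below $v$. Put $M=2^s\operatorname{lcm}(q(w_1),\dots,q(w_r))$, where an empty lcm is 1. Then $q(v)\le M$, and $q(v)$ divides $M$ if $v$ is not a head. Moreover, every odd prime power dividing $m$ divides $q(w)$ for some head $w$.*

*Proof.* A descent from $v$ first meets a leaf or some $w_j$, each with probability a multiple of $2^{-s}$. No head lies strictly between $v$ and $w_j$, so each exit of $w_j$ is either an exit of $v$ or a back-edge to $v$. One pass from $v$ therefore ends at each possible leaf with probability a multiple of $1/M$.

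If the pass returns to $v$ with probability $B/M$, then the exit probabilities of $v$ have common denominator $M-B$. When $v$ is not a head, $B=0$.

Finally, $m$ divides $q(\mathrm{root})$. If the root is not a head, any odd prime power dividing $q(\mathrm{root})$ divides the corresponding lcm, and hence one of its arguments. ∎

**Proof of Theorem 3.2.** Put $g_h(b)=2^{\Lambda_h(b)}/b$, so that $g_1(b)=2^b/b$ and $g_h(b)=g_{h-1}(\log b)$. By induction on $h$, for large $b$ the function $g_h$ is increasing and satisfies $g_h(b-3)\ge g_h(b)/8$. For $h\ge2$ it also satisfies $g_h(b)\le b$.

Let $v$ be a head whose subtree has height $s$ and contains at most $h$ heads on each downward path, counting $v$. We claim that if $b=\log q(v)$ is sufficiently large in terms of $h$, then

$$2^s\ge16^{1-h}\,b\,g_h(b).\tag{5}$$

For $h=1$, Lemma A.1 gives $b\le s$, which is Eq. (5).

Let $h\ge2$. If $s\ge b/4$, then $2^s\ge b^2\ge b\,g_h(b)$ for large $b$. So suppose that $s<b/4$. Let $w_j$ be the topmost heads strictly below $v$, let $s_j$ be the heights of their subtrees, and put $b_j=\log q(w_j)$.

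Hanson (1972) proved that $\operatorname{lcm}(1,\dots,y)<3^y$. The numbers $q(w_j)$ that are at most $b/8$ therefore have lcm at most $2^{b/4}$. Let $J$ index the remaining heads. Lemma A.1 gives

$$\sum_{j\in J}b_j\ge b-s-b/4\ge b/2,$$

and $b_j>\log b-3$ for each $j\in J$. For large $b$, the induction hypothesis applies to all of these heads. Their subtrees are disjoint, so Kraft's inequality gives $\sum_j2^{s_j}\le2^s$. Hence

$$2^s\ge16^{2-h}\sum_{j\in J}b_j\,g_{h-1}(b_j)\ge16^{2-h}\cdot\frac b2\cdot\frac{g_{h-1}(\log b)}8=16^{1-h}\,b\,g_h(b).$$

This proves Eq. (5), which says that $s\ge\Lambda_h(b)-4(h-1)$.

By Lemma A.1, some head $v$ has $q(v)\ge q$. The theorem follows because $\Lambda_h$ is increasing for large arguments. ∎

**Proof of Theorem 3.3.** Call a prime $m\in(2^{k-1},2^k)$ *exceptional* if it divides a positive integer $2^s-B$ with $s<2k$ and $1\le B\le2^k/k^3$. There are at most $2^{k+1}/k^2$ such integers. For $k\ge3$, each has at most two prime factors greater than $2^{k-1}$. The interval contains $\Theta(2^k/k)$ primes, so an $O(1/k)$ fraction are exceptional.

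Let $m$ be nonexceptional, and let $T$ be a 1-nested tree for $p=(1/m,1-1/m)$ with gap less than 2. We may assume that its depth is below $2k$. By Lemma A.1, $m$ divides $q(v)$ for some head $v$. Let the subtree of $v$ have height $s$, and let $d$ be the level in $T$ of its deepest leaf.

The back-edges to $v$ have total mass $B2^{-d}$ for an integer $1\le B<2^s$. There is no head below $v$, so $q(v)$ divides $2^s-B$. Since $m$ is nonexceptional, $B>2^k/k^3$.

Let $N_i$ count the bit strings of length $i$ on which $T$ has not yet halted. Then $\mathbb E[L_T]=\sum_{i\ge0}N_i2^{-i}$, and every $N_i$ is at least 1 because $T$ has a loop. Put

$$j=d-\lfloor\log B\rfloor+1,$$

which is at most $d$ for large $k$.

If some back-edge to $v$ has its leaf at a level $i<j$, then that level also contains an internal node, so $N_i\ge2$. Otherwise all these leaves have level at least $j$. In that case $\mathbb P[L_T>j]\ge B2^{-d}\ge2\cdot2^{-j}$, so $N_j\ge2$. Either way, $\mathbb E[L_T]\ge2+2^{-j}$.

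The gap is less than 2, so

$$2^{-j}<H(p)\le\frac{\log m+\log e}{m}<(k+2)2^{1-k}.$$

Thus $j>k-1-\log(k+2)$. On the other hand, the bound on $B$ gives $j<d-k+3\log k+2$. Together these yield

$$d>2k-3\log k-\log(k+2)-3=2k-4\log k-O(1).\qquad∎$$
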